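\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Fit}{Fit}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}

\title{Blind Unmixing without Pure Pixels or Independence\\ via Pre-Whitening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a polynomial-time algorithm for blind hyperspectral unmixing and nonnegative matrix factorization that needs neither pure pixels nor independent or Dirichlet abundances. The abundances follow an unknown law that reaches the facets of the simplex, has no other boundary, and satisfies a Poincar\'e inequality after pre-whitening. This covers all well-conditioned strongly log-concave densities on the simplex with comparable mean abundances, and a nonparametric family of dependent sparse abundances, for which noiseless recovery is exact. It includes cases where every pixel is heavily mixed and the minimum-volume criterion returns the wrong simplex. The main step is a structural result: under the Poincar\'e inequality, the unit linear functionals that are nonnegative on the whitened law have a net of polynomial size, which can be computed from random contractions of cumulant tensors. Linear programming then turns the net into a near-separable matrix whose pure columns are the facets, and the successive projection algorithm extracts them. The number of pixels needed does not depend on the endmember matrix, and the error is linear in the noise.
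\end{abstract}

\section{Introduction}

Blind hyperspectral unmixing (blind HU) asks for the spectra of $r$ materials, the endmembers, and for their abundances, when only mixtures are observed. In the linear mixing model, the $n$ pixels are
\[
\tilde x_j = W h_j + n_j \in \R^m, \qquad h_j \in \R^r_+, \qquad \|n_j\| \le \epsilon ,
\]
or $\tilde X = WH+N$, where $W \in \R^{m\times r}$ has full column rank. This is also the model behind nonnegative matrix factorization (NMF). The sum-to-one constraint $e^Th_j=1$, where $e$ is the all-one vector, is allowed in this paper but not required. We take $r \ge 3$ and write $\|\cdot\|$ for the Euclidean and spectral norms.

Most polynomial-time guarantees for this problem assume either that each endmember appears almost alone in some pixel, or that the abundances are independent up to normalization. We are interested in data that are heavily mixed and whose abundances depend on each other in an unknown way.

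\subsection{Pure-Pixel Search and Pre-Whitening}

The matrix $H\ge 0$ is \emph{separable} if its columns sum to at most one and include the unit vectors $e_1,\dots,e_r$. The successive projection algorithm (SPA) selects a column of largest norm, projects it out, and repeats this $r$ times.

\begin{theorem}[\cite{GV14}, Th.~3] \label{th:spa}
Let $\tilde X = WH+N$ with $H$ separable, and let $\kappa(W)$ be the condition number of $W$. If $\epsilon \le \mathcal O\big(\sigma_{\min}(W)/(\sqrt r\,\kappa^2(W))\big)$, then the $r$ columns selected by SPA are, up to permutation, within $\mathcal O(\epsilon\,\kappa^2(W))$ of the columns of $W$.
\end{theorem}

The dependence on $\kappa(W)$ can be reduced by preconditioning \cite{GV15,GM15,BG24}. The simplest preconditioner is \emph{pre-whitening}: if $U_r\Sigma_rV_r^T$ is the truncated SVD of $\tilde X$, it replaces $\tilde x_j$ by
\begin{equation} \label{eq:pw}
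\hat z_j = Q\tilde x_j, \qquad Q = \sqrt n\,\Sigma_r^{-1}U_r^T, \qquad\text{so that}\quad \frac1n\sum_j \hat z_j\hat z_j^T = I .
\end{equation}
Gillis and Ma \cite{GM15} bounded $\kappa(QW)$ for Dirichlet abundances in the limit $n\to\infty$, in which nearly pure pixels eventually appear. For uniform abundances, however, a pixel consists for at least one half of a given endmember with probability $2^{-(r-1)}$. Pure-pixel search then needs exponentially many pixels, whatever the preconditioner. They proposed, as a direction for further research, to use preconditioning in algorithms that do not rely on pure pixels.

\subsection{Unmixing without Pure Pixels}

The minimum-volume enclosing simplex identifies $W$ when $H$ is sufficiently scattered \cite{Lin15}, and is stable under a stronger form of that condition \cite{BGS25}. The maximum-volume inscribed ellipsoid identifies $W$ as well \cite{Lin18}. No independence is needed here, but these results do not give polynomial-time algorithms, and checking the condition is NP-hard in general \cite{GL24}. Moreover, with polynomially many pixels, unequal mean abundances are enough to make the volume criterion fail (Remark~\ref{rem:vol}).

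Moment methods run in polynomial time for uniform \cite{AGR13} and Dirichlet \cite{AFH12} abundances; see \cite{SNMK25} for the statistical limits in the uniform case. They use the fact that a suitably corrected moment tensor is diagonal in the basis of the endmembers, which is false for general abundances. Several algorithms allow dependence at another price: latent points near every vertex \cite{BK20}, pixels lying inside the convex hull of other pixels of the same face \cite{GZ15}, a good starting point \cite{LL17}, or sparse coefficients whose non-square moments vanish \cite{BKS15,MSS16}.

\subsection{Motivation and Contribution of the Paper} \label{sec:contrib}

We show that \emph{concentration of the whitened pixels can replace independence}. To state the result concretely, fix $L\ge1$ and consider three families of laws for $h$.
\begin{enumerate}
\item[(A)] \emph{Smooth densities.} The vector $g=rh$ has a density proportional to $\exp(-V(g))$ on $\{g\ge0,\ e^Tg=r\}$, where $V$ is any smooth function with $L^{-1}I \preceq\nabla^2V\preceq LI$, and $L^{-1}\le \E g_i\le L$ for all $i$. Correlated truncated Gaussians are a special case.
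\item[(B)] \emph{Dependent sparse abundances.} $h=\max(0,F(\xi')+\xi)$, where $\xi,\xi'$ are independent standard Gaussian vectors and $F$ is any $L$-Lipschitz map into $\R^r$ with $|\E F_i(\xi')|\le L$ for all $i$.
\item[(C)] \emph{Log-concave densities.} The vector $g=rh$ has a density proportional to $\exp(-V(g))$ on $\{g\ge0,\ e^Tg=r\}$, where $V$ is convex and $r^L$-Lipschitz, and each $g_i$ has a nonincreasing density.
\end{enumerate}
The functions $V$ and $F$ are unknown. Our contributions are the following.
\begin{enumerate}
\item In Section~\ref{sec:net}, we prove that a Poincar\'e inequality suffices to compute, in polynomial time and to any constant accuracy, a list containing every unit linear functional that is nonnegative on the whitened law (Theorem~\ref{th:net}). The abundances are among these functionals.

\item In Section~\ref{sec:rob}, we turn this list into a near-separable matrix and recover the unmixing matrix with SPA (Theorem~\ref{th:main}).

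\item In Section~\ref{sec:fam}, we verify our assumption for the three families (Theorem~\ref{th:fam}), which gives:
\begin{quote}
Let the $h_j$ be i.i.d.\ from a law in (A) or (B), let $\Phi=\E[hh^T]$, and let $\varepsilon=\epsilon/\sigma_{\min}(W\Phi^{1/2})$. There is $C=C(L)$ such that, if $n\ge r^C$ and $\varepsilon\le r^{-C}$, a polynomial-time algorithm recovers, with probability at least $1-1/r$, every abundance with relative root-mean-square error at most $C(\varepsilon+r\log^3(n)/n)$ in case (A), and $C\varepsilon$ in case (B). For (C), the guarantee of (A) holds with the running time multiplied by $\exp((\log r)^C)$.
\end{quote}
\end{enumerate}
To the best of our knowledge, no polynomial-time algorithm was known for (A) or (B), even without noise. The result concerns complexity: the exponent $C$ is large, and we do not propose the algorithm for practical use in this form.

Several ingredients are borrowed. Iterating the Poincar\'e inequality on polynomials whose derivatives have mean zero appears in work on clustering \cite{KS17,LL22}. Gaussian contractions are used to decompose tensors in \cite{MSS16,SS17}. Our greedy construction of a subspace follows the weak regularity lemma \cite{FK99}. Linear programs recover rows of an inverse dictionary in \cite{SWW12}, and facets are treated as dual vertices in \cite{ABG24}. The new point is that the cumulant tensors reveal the facets even when they have no low-rank decomposition.

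\section{Generative Model and Algorithm}

\subsection{Generative Model}

Let $h\in\R^r_+$ be a random vector such that $\Phi=\E[hh^T]$ is invertible. We define
\[
z=\Phi^{-1/2}h, \qquad \mu=\E z, \qquad d_i=\Phi_{ii}^{1/2}, \qquad a_i=\Phi^{1/2}e_i/d_i .
\]
Then $\E[zz^T]=I$, $\|a_i\|=1$ and $a_i^Tz=h_i/d_i\ge0$. Thus $z$ is the ideally whitened pixel, and the $a_i$ are the facet normals that we want to find. For a random variable $Y$, we write $\|Y\|_q=(\E|Y|^q)^{1/q}$.

\begin{assumption} \label{ass}
The $h_j$ are independent copies of $h$, and the following hold for some $K,P\ge2$ and $0\le\beta\le K$.
\begin{enumerate}
\item[(i)] (Concentration.) $\Var f(z)\le P\,\E\|\nabla f(z)\|^2$ for all polynomials $f$, and $\|v^Tz\|_q\le Kq\|v\|$ for all $v\in\R^r$ and $q\ge1$.
\item[(ii)] (Populated facets.) For each $i$ there is $c_i\in\R^r$ such that, for all $0<t\le1$, the event $E_{i,t}=\{a_i^Tz\le t\}$ satisfies
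\[
\Prob(E_{i,t})\ge \frac{t^\beta}{K}, \qquad
\big\|\E[z\mid E_{i,t}]-c_i\big\|\le K\sqrt t, \qquad
\E\big[\,|v^Tz| \mid E_{i,t}\big]\ge\frac{\|v\|}{K}\quad\forall\, v\perp a_i .
\]
\item[(iii)] (No other boundary.) For each $k$ there is a random vector $h'=sh+s'd_ke_k$, with possibly random $0\le s\le1$ and $s'\ge r^{-K}$, such that $\Prob(h\in\mathcal A)\ge(\Prob(h'\in\mathcal A)/r)^K$ for all Borel sets $\mathcal A$.
\end{enumerate}
\end{assumption}

Part (i) is what makes the problem tractable, while (ii) and (iii) make it identifiable. Part (ii) says that pixels come close to each facet and spread along it; $\beta=0$ means that $h_i=0$ with constant probability. Part (iii) says that adding a trace of an endmember does not make a pixel overwhelmingly less likely. It excludes, for example, the uniform law on a hexagon, which is explained equally well by two triangles.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line. We record three consequences of the assumption. Since $\E Y^2\le(\E|Y|)^{1/2}(\E|Y|^3)^{1/2}$, part (i) gives
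\begin{equation} \label{eq:l1}
\E|v^Tz|\ge(3K)^{-3}\|v\|, \qquad\text{hence}\qquad (3K)^{-3}\le a_i^T\mu\le1 .
\end{equation}
Since $\|\E[Yz]\|\le\|Y\|_2$ for any $Y$, part (ii) with $t=1$ gives $\|c_i\|\le2K$, and $t\to0$ gives $a_i^Tc_i=0$. Finally, let $a=\sum_ib_ia_i$ with $b_k<0$, and let $t\ge0$. If $a^Tz\le t$, then $a^T\Phi^{-1/2}h'=s\,a^Tz+s'b_k\le t+r^{-K}b_k$. Hence (iii) gives
\begin{equation} \label{eq:cross}
\Prob\big(a^Tz\le t+r^{-K}b_k\big)\ \ge\ \big(\Prob(a^Tz\le t)/r\big)^K .
\end{equation}

\subsection{Description of the Algorithm}

The cumulant tensors $\T_k$ of $z$ are the symmetric tensors defined by $\log\E\exp(\theta^Tz)=\sum_{k\ge1}\langle\T_k,\theta^{\otimes k}\rangle/k!$. Their entries are fixed polynomials in the moments of order at most $k$, and $\langle\T_k,u_1\otimes\dots\otimes u_k\rangle$ is the joint cumulant of $u_1^Tz,\dots,u_k^Tz$. For a tensor $G$ of lower order, $\T_k(G)$ is the contraction of $\T_k$ with $G$. In particular, $\T_k(G)$ is a symmetric matrix when $G$ has order $k-2$. Candidate normals are generated by Alg.~\ref{alg:cs}.

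\renewcommand{\thealgorithm}{CS}
\begin{algorithm}[ht!]
\caption{-- Cumulant Search \label{alg:cs}}
\begin{algorithmic}[1]
\REQUIRE Estimates $\hat\mu$ and $\hat\T_3,\dots,\hat\T_D$ (symmetric), number of steps $T$.
\ENSURE A unit vector.
\FOR{$t=1,\dots,T$}
\STATE Draw $k$ uniformly in $\{3,\dots,D\}$, and a tensor $G$ of order $k-2$ with i.i.d.\ $\mathcal N(0,1)$ entries.
\STATE Draw $v_t$ uniformly from an orthonormal eigenbasis of $\hat\T_k(G)$.
\ENDFOR
\STATE Return a uniformly random unit vector of $\mathrm{span}(\hat\mu,v_1,\dots,v_T)$.
\end{algorithmic}
\end{algorithm}

A candidate $\hat a$ is improved as follows. Let $t_0=(100K^2)^{-2}$ and $\omega(y)=\min(1,\max(0,1-y/t_0))$. We estimate the center of the corresponding facet by
\[
\hat c=\sum_j\omega(\hat a^T\hat z_j)\,\hat z_j\Big/\sum_j\omega(\hat a^T\hat z_j),
\]
and solve the linear program
\begin{equation} \label{eq:lp}
\min_{a\in\R^r,\ s\ge0}\ a^T\hat c+3s \quad\text{such that}\quad a^T\hat a=1 \quad\text{and}\quad a^T\hat z_j\ge-s\ \ \forall j .
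\end{equation}
We set $\Fit(\hat a)=a/\|a\|$ for an optimal $a$. The candidate is discarded if $\hat c$ is undefined or \eqref{eq:lp} is unbounded. Given $0<\tau<1$, a unit vector $a$ is \emph{accepted} if
\begin{equation} \label{eq:test}
a^T\hat z_j\ge-\tau\ \ \forall j \qquad\text{and}\qquad \#\{j: a^T\hat z_j\le2\tau\}\ge n\tau^K/(2K).
\end{equation}
The complete procedure is Alg.~\ref{alg:main}.

\renewcommand{\thealgorithm}{PW-Unmix}
\begin{algorithm}[ht!]
\caption{-- Unmixing via Pre-Whitening \label{alg:main}}
\begin{algorithmic}[1]
\REQUIRE Matrix $\tilde X$, rank $r$, bounds $K$ and $P$ (which determine $D$, $T$, $\tau$ and the number of runs).
\ENSURE Unmixing matrix $B\in\R^{r\times m}$.
\STATE Compute $Q$ and the $\hat z_j$ by \eqref{eq:pw}, and their empirical mean $\hat\mu$ and cumulant tensors $\hat\T_3,\dots,\hat\T_D$.
\STATE Run Alg.~\ref{alg:cs} independently $r^{P^C}$ times, apply $\Fit$ to each output, and keep the accepted vectors.
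\STATE Select $r$ of them by applying SPA to the columns $a/(a^T\hat\mu)$, for $a$ accepted.
\STATE For each selected $a$, let $\Fit(a)^TQ$ be a row of $B$.
\end{algorithmic}
\end{algorithm}

\section{Analysis of the Cumulant Search} \label{sec:net}

In this section, we use only $\E[zz^T]=I$ and Assumption~\ref{ass}(i). Most projections of a concentrated vector are nearly Gaussian \cite{DF84}, and we have to locate the exceptional ones. We proceed in three steps:
\begin{itemize}
\item The Poincar\'e inequality bounds all slices of the cumulant tensors, independently of $r$ (Lemma~\ref{lem:slice}).
\item For such tensors, a direction that takes part in a large joint cumulant is correlated with an eigenvector of a random contraction, with inverse polynomial probability (Lemma~\ref{lem:contr}).
\item A component that takes part in no large joint cumulant behaves like an independent Gaussian, which a nonnegative variable cannot contain (Lemma~\ref{lem:gauss}).
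\end{itemize}

\subsection{Cumulants and their Contractions}

\begin{lemma} \label{lem:slice}
For all $k\ge1$ and all unit vectors $v$, we have $\|\T_{k+1}(v)\|_F\le k!\,P^{k/2}$.
\end{lemma}
\begin{proof}
The moment bound makes $\E\exp(\theta^Tz)$ finite near $\theta=0$. Define the Appell polynomials $A_k(x)$, whose values are symmetric tensors, by
\[
\frac{\exp(\theta^Tx)}{\E\exp(\theta^Tz)}=\sum_{k\ge0}\frac{\langle A_k(x),\theta^{\otimes k}\rangle}{k!}.
\]
We have $A_0=1$. Taking $x=z$ and expectations shows that $\E A_k(z)=0$ for $k\ge1$. Differentiating in $x_l$ multiplies the left-hand side by $\theta_l$, so $\partial_l\langle A_k,\mathcal S\rangle=k\langle A_{k-1},\mathcal S(e_l)\rangle$ for every symmetric tensor $\mathcal S$. By the Poincar\'e inequality and induction,
\[
\E\langle A_k(z),\mathcal S\rangle^2\le Pk^2\sum_l\E\langle A_{k-1}(z),\mathcal S(e_l)\rangle^2\le P^k(k!)^2\|\mathcal S\|_F^2 .
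\]
Next, comparing coefficients in $\E[(v^Tz)\exp(\theta^Tz)]/\E\exp(\theta^Tz)=v^T\nabla_\theta\log\E\exp(\theta^Tz)$ gives $\E[(v^Tz)A_k(z)]=\T_{k+1}(v)$. For $\mathcal S=\T_{k+1}(v)$, the Cauchy--Schwarz inequality then yields
\[
\|\mathcal S\|_F^2=\E\big[(v^Tz)\langle A_k(z),\mathcal S\rangle\big]\le k!\,P^{k/2}\|\mathcal S\|_F . \qedhere
\]
\end{proof}

\begin{lemma} \label{lem:contr}
Let $\T$ be a symmetric tensor of order $k\ge3$ with $\|\T(v)\|_F\le\Lambda$ for all unit vectors $v$. Let $u_1,\dots,u_{k-1},b$ have norm at most one and satisfy $|\langle\T,u_1\otimes\dots\otimes u_{k-1}\otimes b\rangle|\ge\gamma>0$. If $G$ is a standard Gaussian tensor of order $k-2$ and $v$ is drawn uniformly from an orthonormal eigenbasis of $\T(G)$, then
\[
\Prob\Big(|v^Tb|\ge\frac{\gamma}{4\Lambda}\Big)\ \ge\ \frac1{8r}\,(2r)^{-128\Lambda^2/\gamma^2}.
\]
\end{lemma}
\begin{proof}
We may rescale the $u_l$ to unit norm. Let $U=u_1\otimes\dots\otimes u_{k-2}$ and $M_0=\T(U)$. Then $\|M_0b\|\ge\gamma$ and $\|M_0\|_F\le\|\T(u_1)\|_F\le\Lambda$.

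Write $\T(G)=\sum_IG_IM_I$, where the $M_I$ are the symmetric matrix slices of $\T$. For a unit vector $w$, we have $w^T(\sum_IM_I^2)w=\|\T(w)\|_F^2\le\Lambda^2$. The bound $\E\|\sum_IG_IM_I\|\le(2\|\sum_IM_I^2\|\log(2r))^{1/2}$ of \cite[Th.~4.1.1]{Tr15} therefore gives $\E\|\T(G)\|\le\ell:=\Lambda\sqrt{2\log(2r)}$.

Decompose $G=gU+G'$, where $g=\langle G,U\rangle$ is standard Gaussian and independent of $G'$. By the inequalities of Jensen and Markov, $\|\T(G')\|\le2\ell$ with probability at least $1/2$. Independently, $g\ge8\ell/\gamma$ with probability at least $\frac14\exp(-64\ell^2/\gamma^2)$. When both hold, $M=\T(G)/g$ satisfies $\|M-M_0\|\le\gamma/4$.

Let $(\lambda_l,w_l)$ be the eigenpairs of $M$. By Weyl's inequality, if $|\lambda_l|>\gamma/2$ then the corresponding eigenvalue of $M_0$ is at least $|\lambda_l|/2$ in absolute value. The squares of these $\lambda_l$ thus sum to at most $4\Lambda^2$, and
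\[
\frac{9\gamma^2}{16}\le\|Mb\|^2=\sum_l\lambda_l^2(w_l^Tb)^2\le\frac{\gamma^2}4+4\Lambda^2\max_l(w_l^Tb)^2 .
\]
Hence some $w_l$ has $|w_l^Tb|\ge\gamma/(4\Lambda)$, and it is drawn with probability $1/r$.
\end{proof}

\begin{lemma} \label{lem:gauss}
For all $K,\delta>0$ there are $D\ge3$ and $0<\gamma\le1$ with the following property. Let $X,Y$ be random variables with $\|X\|_q,\|Y\|_q\le Kq$ for all $q\ge1$, and
\[
|\E Y|\le\gamma,\qquad \E[XY]=0,\qquad \|Y\|_2\ge\delta/4,\qquad X+Y\ge0 \ \text{ almost surely}.
\]
Then some joint cumulant of $(X,Y)$, of order between $3$ and $D$ and with at least one argument equal to $Y$, is at least $\gamma$ in absolute value.
\end{lemma}
\begin{proof}
Otherwise, there is a counterexample $(X_D,Y_D)$ for every $D$, with $\gamma=1/D$. By the moment bounds, a subsequence converges in law, and with all its moments, to a pair $(X,Y)$ whose moment generating function is finite near the origin. In the limit, $\E Y=0$, the covariance of $X$ and $Y$ is zero, and all higher cumulants involving $Y$ vanish. Hence, near the origin,
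\[
\E\exp(sX+tY)=\E\exp(sX)\cdot\exp(t^2\E Y^2/2).
\]
So $Y$ is a nondegenerate Gaussian independent of $X$, and $\Prob(X+Y<0)>0$. This is a contradiction, because the closed half-plane $\{x+y\ge0\}$ keeps probability one in the limit.
\end{proof}

\subsection{Finding All Nonnegative Directions}

\begin{theorem} \label{th:net}
Let $z$ satisfy $\E[zz^T]=I$ and Assumption~\ref{ass}(i), and let $0<\delta<1$. Take $D,\gamma$ from Lemma~\ref{lem:gauss}, $\Lambda=D!\,P^{D/2}$ and $T=\lceil64\Lambda^2/\gamma^2\rceil$. Suppose that $\|\hat\mu-\mu\|\le\gamma/2$ and $\|\hat\T_k-\T_k\|_F\le\gamma/2$ for $3\le k\le D$. Then, for every unit vector $a$ with $a^Tz\ge0$ almost surely, the output $\hat a$ of Alg.~\ref{alg:cs} satisfies
\[
\Prob\big(\|\hat a-a\|\le\delta\big)\ge r^{-P^C},
\]
where $C$ depends only on $K$ and $\delta$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:slice}, $\|\hat\T_k(v)\|_F\le\Lambda$ for all unit vectors $v$ and $3\le k\le D$. Let $p_t$ be the orthogonal projection of $a$ on $\mathrm{span}(\hat\mu,v_1,\dots,v_t)$, and let $b_t=a-p_t$. The norms $\|b_t\|\le1$ are nonincreasing.

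Condition on $v_1,\dots,v_t$ and suppose that $\|b_t\|\ge\delta/4$. The variables $X=p_t^Tz$ and $Y=b_t^Tz$ satisfy
\[
|\E Y|=|b_t^T(\mu-\hat\mu)|\le\gamma,\qquad \E[XY]=p_t^Tb_t=0,\qquad \|Y\|_2=\|b_t\|,\qquad X+Y=a^Tz\ge0 .
\]
By Lemma~\ref{lem:gauss}, there are $3\le k\le D$ and $u_1,\dots,u_{k-1}\in\{p_t,b_t\}$ with $|\langle\T_k,u_1\otimes\dots\otimes u_{k-1}\otimes b_t\rangle|\ge\gamma$. The same holds for $\hat\T_k$ with $\gamma/2$. By Lemma~\ref{lem:contr}, with probability at least
\[
\pi=\frac1{8rD}(2r)^{-512\Lambda^2/\gamma^2},
\]
the next vector satisfies $|v_{t+1}^Tb_t|\ge\gamma/(8\Lambda)$. In that case,
\[
\|b_{t+1}\|^2\le\|b_t-(v_{t+1}^Tb_t)v_{t+1}\|^2\le\|b_t\|^2-1/T .
\]
It follows that $\|b_T\|<\delta/4$ with probability at least $\pi^T$, and then $p_T/\|p_T\|$ is within $\delta/2$ of $a$. The unit sphere of a space of dimension at most $T+1$ is covered by $(5/\delta)^{T+1}$ caps of radius $\delta/2$. So the output is within $\delta/2$ of $p_T/\|p_T\|$ with probability at least $(\delta/5)^{T+1}$. Finally, $\pi^T(\delta/5)^{T+1}\ge r^{-P^C}$ because $P\ge2$.
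\end{proof}

For vectors $a$ that are more than $2\delta$ apart, the events in Theorem~\ref{th:net} are disjoint. Hence the unit vectors with $a^Tz\ge0$ are covered by $r^{P^C}$ balls of radius $2\delta$, and repeating Alg.~\ref{alg:cs} finds a $3\delta$-net of all of them. Concentration is essential for this. If all pixels are pure, so that $z$ is uniform on $\{\sqrt r e_1,\dots,\sqrt re_r\}$, these vectors fill an orthant of the sphere, whose nets have exponential size.

\section{Robustness Analysis} \label{sec:rob}

We now pass from constant accuracy to the accuracy allowed by the data, and remove the candidates that are not facets. The parameters are fixed in the following order, each depending on $K$ and on the previous ones: the constant $\delta$ (Lemma~\ref{lem:fit}), the constants $D,\gamma$ (Lemma~\ref{lem:gauss}), the threshold $\tau=r^{-C_1}$ (Theorem~\ref{th:main}), and an accuracy $\rho=r^{-C_2}$, which is as small as we need compared to all of them. Let $z_j=\Phi^{-1/2}h_j$, and
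\begin{equation} \label{eq:eta}
\varepsilon=\frac{\epsilon}{\sigma_{\min}(W\Phi^{1/2})}, \qquad
\eta=\Big(\frac{C_0\,r\log^3n}{n}\Big)^{1/\beta}\ \text{ if }\beta>0, \qquad \eta=0\ \text{ if }\beta=0,
\end{equation}
where $C_0$ is a large constant. Alg.~\ref{alg:main} commutes with orthogonal transformations of the $\hat z_j$, so we may apply one in the analysis.

\begin{lemma} \label{lem:sample}
There is $C_3$ such that, if $n\ge r^{C_3}$ and $\varepsilon\le r^{-C_3}$, then $\eta+8\varepsilon\le\rho$ and, with probability at least $1-1/(2r)$, the following hold after an orthogonal transformation of the $\hat z_j$.
\begin{enumerate}
\item[(a)] $\hat z_j=S(z_j+\nu_j)$, where $S=QW\Phi^{1/2}$ is symmetric, $\|S-I\|\le\rho$ and $\|\nu_j\|\le8\varepsilon$. Moreover, $\frac1n\sum_j\|\hat z_j-z_j\|^2\le\rho^2$.
\item[(b)] $\|\hat\mu-\mu\|\le\rho$ and $\|\hat\T_k-\T_k\|_F\le\rho$ for $3\le k\le D$.
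\item[(c)] The averages over the $z_j$ of $\omega(a_i^Tz)$, of $\omega(a_i^Tz)z$, and of the indicator of any half-space, are within $\rho$ of their expectations.
\item[(d)] For each $i$, there is a nonempty set $J_i\subseteq\{j:a_i^Tz_j\le\eta\}$ over which the average of $z_j$ is within $1/(8K)$ of $c_i$, and the average of $|v^Tz_j|$ is at least $\|v\|/(2K)$ for all $v\perp a_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

In the next two lemmas, we assume that (a)--(d) hold.

\subsection{Fitting a Facet}

\begin{lemma} \label{lem:fit}
There is $\delta=\delta(K)>0$ such that, if $\|\hat a-a_i\|\le\delta$, then $\tilde a=\Fit(\hat a)$ is defined and accepted, $\|\tilde a-a_i\|\le C\rho$, and a positive multiple of $S\tilde a$ is within $C(\varepsilon+\eta)$ of $a_i$.
\end{lemma}
\begin{proof}
We first locate $\hat c$. Since $\omega(y)=t_0^{-1}\int_0^{t_0}\mathbf 1\{y\le t\}\,dt$, the ratio $\E[\omega(a_i^Tz)z]/\E\,\omega(a_i^Tz)$ is an average of the vectors $\E[z\mid E_{i,t}]$ with $t\le t_0$. It is therefore within $K\sqrt{t_0}=1/(100K)$ of $c_i$, and its denominator is at least $t_0^K/(K(K+1))$. By (a), the root-mean-square over $j$ of $\omega(\hat a^T\hat z_j)-\omega(a_i^Tz_j)$ is at most $(\delta+\rho)/t_0$. By \eqref{eq:pw}, (a) and (c), the numerator and denominator of $\hat c$, divided by $n$, are then within $(\delta+\rho)/t_0+2\rho$ of those of this ratio. For $\delta$ and $\rho$ small enough, we get
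\[
\|S^{-1}\hat c-c_i\|\le\frac1{24K} \qquad\text{and}\qquad \|u-a_i\|\le\frac13,\quad\text{where } u=S^{-1}\hat a .
\]

In the variable $w=Sa$, the constraints of \eqref{eq:lp} read $w^Tu=1$ and $w^T(z_j+\nu_j)\ge-s$. Up to an additive constant, the objective is $w^Tc'+3s$, where
\[
c'=S^{-1}\hat c-\frac{a_i^TS^{-1}\hat c}{a_i^Tu}\,u .
\]
We have $a_i^Tc'=0$, and $\|c'-c_i\|\le1/(8K)$ because $a_i^Tc_i=0$. Let $\zeta=\eta+8\varepsilon$. The point $w=a_i/(a_i^Tu)$, $s=12\varepsilon$ is feasible, with objective at most $5\zeta$.

Consider any feasible $(w,s)$, and write $w=\lambda a_i+v$ with $v\perp a_i$. For $j\in J_i$ we have $v^Tz_j\ge-s-\zeta\|w\|$, so $|v^Tz_j|\le v^Tz_j+2s+2\zeta\|w\|$. Averaging over $J_i$ and using (d) gives
\[
\frac{\|v\|}{2K}\le v^Tc'+\frac{\|v\|}{4K}+2s+2\zeta\|w\|,
\qquad\text{that is,}\qquad
\frac{\|v\|}{4K}+s\le(w^Tc'+3s)+2\zeta\|w\| .
\]
From $\lambda\,a_i^Tu=1-v^Tu$ and $|v^Tu|\le\|v\|/3$, we get $\|w\|\le\frac32(1+\|v\|)$. Since $\zeta\le\rho\le1/(24K)$, every feasible point with objective at most $5\zeta$ satisfies
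\[
\|v\|\le64K\zeta \qquad\text{and}\qquad s\le8\zeta .
\]
These points form a nonempty compact set, so an optimal solution exists. It has $\lambda\ge\frac34(1-\|v\|/3)\ge\frac12$, hence $\|w/\lambda-a_i\|\le128K\zeta$. This proves the last claim, and $\|\tilde a-a_i\|\le C\rho$ follows from $\|S-I\|\le\rho$.

It remains to check \eqref{eq:test}. The bound on $s$ gives $\tilde a^T\hat z_j\ge-C\rho\ge-\tau$. The mean square of $\tilde a^T\hat z_j-a_i^Tz_j$ is at most $C\rho^2$. By (c) and Assumption~\ref{ass}(ii), the fraction of pixels with $\tilde a^T\hat z_j\le2\tau$ is therefore at least $\tau^\beta/K-\rho-C\rho^2/\tau^2\ge\tau^K/(2K)$.
\end{proof}

\subsection{Link with Pure-Pixel Search}

\begin{lemma} \label{lem:sep}
Let $W_0$ be the matrix with columns $a_i/(a_i^T\mu)$. Then $r^{-C}\le\sigma_{\min}(W_0)\le\sigma_{\max}(W_0)\le C\sqrt r$. If $\tau r^{K+1}\le c$, then for every accepted $a$, the vector $a/(a^T\hat\mu)$ is within $C\tau r^{K+1}$ of a convex combination of the columns of $W_0$.
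\end{lemma}
\begin{proof}
By \eqref{eq:l1}, it suffices to bound the singular values of $A=[a_1,\dots,a_r]$, and $\sigma_{\max}(A)\le\sqrt r$. Let $\|b\|_\infty=1$. Changing the sign of $b$ if needed, $b_k=-1$ for some $k$. If $\|Ab\|\le r^{-K}/4$, then $\Prob((Ab)^Tz\le r^{-K}/2)\ge3/4$ by Chebyshev's inequality. By \eqref{eq:cross}, $(Ab)^Tz\le-r^{-K}/2$ with probability at least $(3/(4r))^K$, so
\[
\|Ab\|^2=\E((Ab)^Tz)^2\ge\tfrac14r^{-2K}(3/(4r))^K .
\]
In either case $\|Ab\|\ge r^{-C}$, which gives the lower bound.

Now let $a=Ab$ be accepted. By (a), at most a fraction $\rho^2/\tau^2$ of the pixels have $\|\hat z_j-z_j\|>\tau$. Hence \eqref{eq:test} and (c) give
\[
\Prob(a^Tz<-2\tau)\le\rho+\frac{\rho^2}{\tau^2},
\qquad
\Prob(a^Tz\le3\tau)\ge\frac{\tau^K}{2K}-\rho-\frac{\rho^2}{\tau^2}\ge\frac{\tau^K}{4K}.
\]
If $b_k<-5\tau r^K$ for some $k$, then \eqref{eq:cross} with $t=3\tau$ shows that the first probability is at least $(\tau^K/(4Kr))^K$. This is impossible for $\rho$ small enough. Hence $a^+=A\max(0,b)$ satisfies $\|a-a^+\|\le5\tau r^{K+1}$. In particular $\|\max(0,b)\|_1\ge\|a^+\|\ge1/2$, so $\mu^Ta^+\ge(3K)^{-3}/2$ by \eqref{eq:l1}. The vector $a^+/(\mu^Ta^+)$ is a convex combination of the columns of $W_0$, and it is within $C(\tau r^{K+1}+\rho)$ of $a/(a^T\hat\mu)$.
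\end{proof}

Thus the accepted vectors form a near-separable matrix, although the image has no pure pixel. We can now prove our main result.

\begin{theorem} \label{th:main}
Let $\tilde X=WH+N$, where $W$ has full column rank, $H$ satisfies Assumption~\ref{ass}, and $\max_j\|n_j\|\le\epsilon$. The noise may depend on $H$. Let $\varepsilon$ and $\eta$ be as in \eqref{eq:eta}. There is $C=C(K)$ such that, if
\[
n\ge r^C \qquad\text{and}\qquad \varepsilon\le r^{-C},
\]
then with probability at least $1-1/r$, Alg.~\ref{alg:main} returns a matrix $B$ that satisfies, after permuting and positively scaling its rows,
\[
\big\|(BWh)_i-h_i\big\|_2\ \le\ C(\varepsilon+\eta)\,\|h_i\|_2 \qquad\text{for all } i,
\]
where the norms are taken over a new pixel $h$. If $\beta=0$ and $\epsilon=0$, then $B^\dagger=W$. The algorithm uses one SVD, $r^{P^C}$ eigendecompositions of order $r$ and linear programs of the form \eqref{eq:lp}, and $mn\,r^{P^C}$ other operations.
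\end{theorem}
\begin{proof}
Assume that the conclusions of Lemma~\ref{lem:sample} hold, with $\rho\le\gamma/2$. By Theorem~\ref{th:net}, with probability at least $1-1/(2r)$, the $r^{P^C}$ runs of Alg.~\ref{alg:cs} produce a vector within $\delta$ of every $a_i$. By Lemma~\ref{lem:fit}, every $a_i$ is then within $C\rho$ of an accepted vector.

Together with Lemma~\ref{lem:sep}, this shows that the input of SPA has the form $W_0H_0+N_0$, where $H_0$ is separable and the columns of $N_0$ have norm at most $C\tau r^{K+1}$. The bounds on the singular values of $W_0$ do not depend on $\tau$. We can therefore choose $\tau=r^{-C_1}$ so that Theorem~\ref{th:spa} applies and the $r$ selected unit vectors are within $\delta$ of $a_1,\dots,a_r$, up to permutation.

Apply Lemma~\ref{lem:fit} once more. The $i$th row of $B$ is $\tilde a^TQ$, where $\|S\tilde a-a_i\|\le C(\varepsilon+\eta)$ after scaling. Since $\tilde a^TQWh=(S\tilde a)^Tz$ and $a_i^Tz=h_i/d_i$, multiplying the row by $d_i$ gives the bound. If $\beta=\epsilon=0$, then $BW=I$ and the rows of $B$ span the range of $W$, so $B^\dagger=W$. The operation count follows from the description of the algorithm.
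\end{proof}

A few comments are in order.
\begin{itemize}
\item The Poincar\'e constant $P$ affects only the running time. The number of pixels, the admissible noise and the error do not depend on it.
\item The matrix $W$ enters only through the relative noise level $\varepsilon$. There is no further dependence on $\kappa(W)$, as with the ideal preconditioner of \cite{GV15,GM15}.
\item If the abundances are scaled so that $d_i=1$, then $\Phi^{1/2}=[a_1,\dots,a_r]$, and Lemma~\ref{lem:sep} gives $\|BW-I\|\le r^C(\varepsilon+\eta)$.
\end{itemize}

\section{Three Families of Dependent Abundances} \label{sec:fam}

We return to the families of Section~\ref{sec:contrib}. In this section, $c$ and $C$ depend only on $L$.

\subsection{Dependent Sparse Abundances}

\begin{lemma} \label{lem:B}
Every law in (B) satisfies Assumption~\ref{ass} with $\beta=0$ and $K,P\le C$.
\end{lemma}
\begin{proof}
Let $y=F(\xi')$. We use the Gaussian Poincar\'e inequality and the sub-Gaussian tails of Lipschitz functions of Gaussian vectors \cite{BLM13}. In particular, $\Prob(|y_i|>M)\le2\exp(-cM^2)$.

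(i) Given $y$, the $h_i$ are independent, with variance at least $c$ when $|y_i|\le C$. Hence $\Phi\succeq\E\,\mathrm{Cov}(h\mid y)\succeq cI$, and $c\le d_i\le C$. So $z$ is a $C$-Lipschitz function of $(\xi,\xi')$, and both inequalities follow, since $\|\mu\|\le1$.

(ii) We have $\Prob(h_i=0)\ge c$ and $\Prob(0<h_i\le td_i)\le Ct$. With $c_i=\E[z\mid h_i=0]$, the first two conditions follow from $\|\E[z\mathbf 1_{\mathcal A}]\|\le\Prob(\mathcal A)^{1/2}$. For $v\perp a_i$, write $v^Tz=b^Th$ and let $Y=\sum_{l\ne i}b_lh_l=(v-b_id_ia_i)^Tz$. Then $\|Y\|_2\ge\|v\|$, and $\E|Y|\ge c\|Y\|_2$ by \eqref{eq:l1}. For a large constant $M$, the Cauchy--Schwarz inequality gives $\E[|Y|\mathbf 1\{y_i\le M\}]\ge\frac12\E|Y|$. Since $\xi_i$ is independent of $(Y,y_i)$,
\[
\E\big[\,|v^Tz|\mid E_{i,t}\big]\ge\E\big[|Y|\mathbf 1\{h_i=0\}\big]\ge\Prob(\xi_i\le-M)\,\E\big[|Y|\mathbf 1\{y_i\le M\}\big]\ge c\|v\| .
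\]

(iii) Let $h'=h+Ue_k$, with $U$ independent and uniform on $[1,2]$. Let $p=\Prob(h'\in\mathcal A)>0$, and choose $M=C\sqrt{\log(4/p)}$ so that $|y_k|,|\xi_k|\le M$ with probability at least $1-p/2$. On this event, $h'_k\in[1,2M+2]$. Condition on $y$, with $|y_k|\le M$, and on the $\xi_l$ with $l\ne k$. On that interval, the density of $h'_k$ is at most one, while that of $h_k$ is at least $c\exp(-(3M+2)^2/2)$. Hence $\Prob(h\in\mathcal A)\ge\frac p2\,c\exp(-(3M+2)^2/2)\ge(p/4)^C$.
\end{proof}

\subsection{Log-Concave Densities}

We use the following standard facts \cite{LV07,BGVV14}. Marginals of log-concave laws are log-concave. A log-concave density in dimension one or two, with mean zero and identity covariance, is at most $C\exp(-c\|x\|)$ and at least $c$ at the origin. In dimension one, it is at most $1$ and has mass at least $1/3$ on each side of the origin. In dimension $r$, such a law satisfies the Poincar\'e inequality with constant $\mathcal O(\log r)$ \cite{Kl23}.

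\begin{lemma} \label{lem:C}
Let $g=rh$ have a density proportional to $\exp(-V)$ on $\{g\ge0,\ e^Tg=r\}$, with $V$ convex and $r^L$-Lipschitz. Suppose that, for each $i$, the variable $h_i/\sqrt{\Var h_i}$ has mean at most $L$ and a density $p$ with $p(y)\le\exp(Ly)\,p(0)$ for $y\ge0$. Then Assumption~\ref{ass} holds with $\beta=1$, $K\le C$ and $P=\mathcal O(\log r)$.
\end{lemma}
\begin{proof}
(i) Since $(\Phi^{1/2}e)^Tz=1$ and $\E[zz^T]=I$, we have $\mu=\Phi^{1/2}e$ and $\|\mu\|=1$. So $z-\mu$ is log-concave with identity covariance in $\mu^\perp$, and the facts above apply.

(ii) Write $y=h_i/\sqrt{\Var h_i}=R+u^Tz$, with $u\perp\mu$ a unit vector. Then $a_i=(R\mu+u)/\sqrt{1+R^2}$, and $1/2\le R\le L$ because $y\ge0$ and $p\le1$. We have $p(0)\ge\exp(-LR)\,p(R)\ge c$, so $p\ge c$ on $[0,R]$ by log-concavity. This gives $\Prob(E_{i,t})\ge ct$.

For a unit vector $w\perp\mu,u$, let $x=w^Tz$ and let $q$ be the joint density of $(y,x)$. Given any $y\in[0,R/2]$, the variable $x$ has density at most $C\exp(-c|x|)$. With $\lambda=y/R$, log-concavity gives
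\[
q(y,(1-\lambda)x)\ge q(0,x)^{1-\lambda}q(R,0)^\lambda\ge\exp(-C\lambda)\,q(0,x).
\]
Since $p(y)\le\exp(Ly)\,p(0)$, the density of $x/(1-\lambda)$ given $y$ is at least $1-Cy$ times the density of $x$ given $y=0$. The two laws are thus at total variation distance at most $Cy$. They have bounded second moments, so their means differ by at most $C\sqrt y$. As $w$ is arbitrary, $c_i=\E[z\mid y=0]$ satisfies $\|c_i\|\le C$ and $\|\E[z\mid y]-c_i\|\le C\sqrt y$ for $y\le R/2$. This proves the second condition for $t\le c$. For larger $t$, it holds because both vectors are bounded.

Any $v\perp a_i$ can be written as $\alpha(\mu-Ru)+\alpha'w$ for some such $w$, and then $v^Tz=\alpha(1+R^2-Ry)+\alpha'x$. Given $y\le R/2$, the bound on the density of $x$ shows that the mean of $|v^Tz|$ is at least $c|\alpha'|$ and at least $|\alpha|-C|\alpha'|$. It is therefore at least $c\|v\|$. Since $\Prob(y\le R/2\mid E_{i,t})\ge c$, the third condition follows.

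(iii) Let $h'=(1-\theta)h+\theta e_k$ with $\theta=r^{-L-2}$, and note that $d_k\le1$. This map sends the simplex into itself, changes $V$ by at most $1$, and has Jacobian $(1-\theta)^{r-1}\ge1/2$. Hence $\Prob(h'\in\mathcal A)\le6\,\Prob(h\in\mathcal A)$.
\end{proof}

\subsection{Smooth Densities}

\begin{lemma} \label{lem:A}
Every law in (A) satisfies Assumption~\ref{ass} with $\beta=1$ and $K,P\le C$.
\end{lemma}
\begin{proof}
All derivatives are taken within the hyperplane $e^Tg=r$. Let $\bar g=\E g$. By the Brascamp--Lieb inequality \cite{BL76}, $\Var f(g)\le L\,\E\|\nabla f(g)\|^2$. In particular, $\E g_i^2\le L+L^2$.

\emph{Poincar\'e constant.} To get $P\le C$, it suffices to show that $\E[gg^T]\succeq cI$. Let $\|b\|=1$, and suppose that $u=\|b^Tg\|_2\le1$. For a smooth vector field $Z$ tangent to the simplex and to its facets, integration by parts gives
\begin{equation} \label{eq:ibp}
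\E[Z^T\nabla f]=\E[f\,\psi_Z], \qquad\text{where } \psi_Z=Z^T\nabla V-\dv Z .
\end{equation}
The field $Z_i=g_i(b_i-b^Tg/r)$ is of this kind. So is $JZ$, where $J$ is the Jacobian of $Z$, because $(JZ)_i$ is a multiple of $g_i$. We have $\dv(JZ)=\tr(J^2)+Z^T\nabla\dv Z$. Using \eqref{eq:ibp} for $Z$ with $f=\psi_Z$, and for $JZ$ with $f=1$, we obtain
\[
\E\psi_Z^2=\E\big[Z^T\nabla^2V\,Z+\tr(J^2)\big]\le L\,\E\|Z\|^2+\E\|J\|_F^2\le C .
\]
Here we used $\|Z\|^2\le2\sum_ib_i^2g_i^2+2(b^Tg)^2$ and $\|J\|_F\le2+|b^Tg|/\sqrt r$, which follow from $\|g\|\le r$. Now \eqref{eq:ibp} with $f=b^Tg$ gives
\[
\frac1L-u\le\sum_ib_i^2\bar g_i-\frac{u^2}r=\E[b^TZ]=\E[(b^Tg)\psi_Z]\le Cu .
\]
Hence $u\ge c$, as claimed. Applying the bound to $e_i-\bar g_ie/r$ also gives $\Var g_i\ge c$.

It remains to check the hypotheses of Lemma~\ref{lem:C}, with a larger constant in place of $L$.

\emph{Marginals.} The standardized means are bounded because $c\le\Var g_i\le L$. Let $p$ be the density of $g_i$. Writing $g=w+y(e_i-w/r)$, with $w$ in the $i$th facet, gives
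\[
p(y)\ \propto\ (1-y/r)^{r-2}\int\exp\big(-V(w+y(e_i-w/r))\big)\,dw .
\]
On $[0,\bar g_i]$ we have $r-y\ge(r-1)/L$. Also $\|e_i-w/r\|^2\le2$, so $(\log p)''\ge-L^2-2L$ on this interval. If $\lambda$ is the slope of $\log p$ at $0$, the slope is thus at least $\lambda-C$ on $[0,\bar g_i]$. When $\lambda>C$, this implies $1/3\le\Prob(g_i\le\bar g_i)\le p(\bar g_i)/(\lambda-C)$. Since $p\le(\Var g_i)^{-1/2}$, we conclude that $\lambda$ is bounded above. By log-concavity, $p(y)\le\exp(Cy)\,p(0)$.

\emph{Lipschitz constant.} For a unit vector $w\perp e$, the point $g^0=\bar g-w/L$ lies in the simplex. Contracting the simplex towards $g^0$ gives
\[
(1-\theta)^{r-1}\int\exp\big(-V(g+\theta(g^0-g))\big)\,dg\le\int\exp(-V(g))\,dg .
\]
Differentiating at $\theta=0$ yields $\E[(g-g^0)^T\nabla V]\le r-1$. By convexity, $\E[(g-\bar g)^T\nabla V]\ge0$, so $w^T\E\nabla V\le Lr$. Since $\nabla V$ varies by at most $\sqrt2Lr$ over the simplex, $V$ is $3Lr$-Lipschitz.
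\end{proof}

\begin{theorem} \label{th:fam}
For fixed $L$, the conclusion of Theorem~\ref{th:main} holds for every law in (A) with $\beta=1$, and for every law in (B) with $\beta=0$, in time polynomial in $m$, $n$ and $r$. It holds for every law in (C) with $\beta=1$, in time $\mathrm{poly}(m,n)\exp((\log r)^C)$.
\end{theorem}
\begin{proof}
Combine Theorem~\ref{th:main} with Lemmas~\ref{lem:B}--\ref{lem:A}. For (C), note that a variable with a nonincreasing density on $[0,\infty)$ has mean at most $\sqrt3$ times its standard deviation.
\end{proof}

The only loss in (C) is the logarithm in \cite{Kl23}. A dimension-free Poincar\'e constant, as predicted by Kannan, Lov\'asz and Simonovits \cite{KLS95}, makes the running time polynomial for the whole family.

\begin{remark} \label{rem:vol}
Family (A) contains instances that neither pure pixels nor volume minimization can solve, even without noise and with unlimited computation. Let $r$ be large and even, and let $V$ be $\|g\|^2/2$ plus a linear term, chosen so that half of the $\bar g_i$ equal $1/2$ and the others $3/2$. Let $n$ be polynomial in $r$. By Assumption~\ref{ass}(i), with high probability all abundances are $\mathcal O(\log(r)/r)$, so no pixel is close to pure. Next, let
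\[
\Delta=0.9\Diag(\bar g)^{-1} \qquad\text{and}\qquad M=\Delta+\tfrac1r\,e\,(e^T-e^T\Delta).
\]
The variable $e^T\Delta h$ has mean $0.9$, standard deviation $\mathcal O(r^{-1/2})$ and exponential tails. With high probability, it is at most one for all pixels. Then $MH\ge0$ and $e^TMH=e^T$, so the columns of $WM^{-1}$ span a simplex that encloses the data. Its volume is smaller than that of the true simplex by the factor
\[
\det M=\det(\Delta)\tr(\Delta^{-1})/r=0.9^{\,r-1}(4/3)^{r/2}>1.03^{\,r}.
\]
\end{remark}

\section{Conclusion and Further Research}

We have shown that blind HU can be solved in polynomial time for nonparametric families of heavily mixed and dependent abundances. After pre-whitening, concentration leaves only polynomially many essentially different nonnegative directions, and the cumulant tensors find them. Choosing the facets among them is then a pure-pixel search problem.

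Several questions remain open:
\begin{itemize}
\item Obtain small, explicit exponents. Ours come from the compactness argument of Lemma~\ref{lem:gauss}, and the admissible noise is a correspondingly small inverse power of $r$. We have run no numerical experiments.
\item Handle rare endmembers. The moment bound in Assumption~\ref{ass}(i) forces each endmember to be present in a constant fraction of the pixels.
\item Handle outliers, and images made of several well-separated regions. Both can violate the Poincar\'e inequality.
\end{itemize}

\appendix

\section{Proof for Lemma~\ref{lem:sample}} \label{app}

The bound $\eta+8\varepsilon\le\rho$ holds for large $C_3$ because $\beta\le K$. Let $\rho_0$ be an inverse power of $r$, chosen below. The constants $C$ in this proof do not depend on $\rho_0$.

By Assumption~\ref{ass}(i) and H\"older's inequality, each of the at most $(r+1)^D$ monomials in $z$ of degree at most $D$ has second moment at most $C$. The same is true of $\omega(a_i^Tz)$ and of the entries of $\omega(a_i^Tz)z$. For large $C_3$, each of the following statements fails with probability at most $1/(8r)$:
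\begin{itemize}
\item the averages of all these functions are within $\rho_0$ of their expectations (Chebyshev);
\item the average of $(1+\|z_j\|)^D$ is at most $r^C$ (Markov);
\item the frequencies of all half-spaces are within $\rho_0$ of their probabilities (Vapnik--Chervonenkis \cite{BLM13}).
\end{itemize}
We assume that they hold. This gives (c) when $\sqrt r\rho_0\le\rho$.

For (a), let $Z=[z_1,\dots,z_n]$ and $\sigma=\sigma_{\min}(W\Phi^{1/2})$. The singular values of $Z/\sqrt n$ lie in $[1/2,2]$, and $\|N\|\le\sqrt n\,\varepsilon\sigma$. By Weyl's inequality,
\[
2\sqrt n\,\sigma_{\min}(U_r^TW\Phi^{1/2})\ge\sigma_r(U_r^TWH)\ge\sigma_r(\tilde X)-\|N\|\ge\sigma_r(WH)-2\|N\|\ge\sqrt n\,\sigma/4 .
\]
Hence $\nu_j=(U_r^TW\Phi^{1/2})^{-1}U_r^Tn_j$ has norm at most $8\varepsilon$, and $\hat z_j=S(z_j+\nu_j)$. The average $\Gamma$ of the matrices $(z_j+\nu_j)(z_j+\nu_j)^T$ is within $r^C(\rho_0+\varepsilon)$ of $I$, and $S\Gamma S^T=I$ by \eqref{eq:pw}. After an orthogonal transformation, $S=\Gamma^{-1/2}$. Therefore
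\[
\|S-I\|\le r^C(\rho_0+\varepsilon) \qquad\text{and}\qquad \|\hat z_j-z_j\|\le r^C(\rho_0+\varepsilon)(1+\|z_j\|).
\]
It follows that the empirical moments of the $\hat z_j$ of order at most $D$ are within $r^C(\rho_0+\varepsilon)$ of the moments of $z$. The same holds for the cumulant tensors, whose entries are fixed polynomials in bounded moments. Choosing $\rho_0$ small, and then $C_3$ large, proves (a) and (b).

For (d), let $E=E_{i,\eta}$. If $\beta=0$, the inequalities of Assumption~\ref{ass}(ii) extend to $t=0$ by dominated convergence. In both cases, $\Prob(E)\ge C_0\,r\log^3(n)/(Kn)\ge1/n$. H\"older's inequality with $q=\log n$ gives
\[
M:=\E\big[\|z\|^2\mid E\big]\le r\,(2Kq)^2\,\Prob(E)^{-1/q}\le Cr\log^2n .
\]
Given the set of pixels that fall in $E$, they are i.i.d.\ with the law of $z$ given $E$. For a batch of $\ell$ of them, the expected distance between their average and $\E[z\mid E]$ is at most $\sqrt{M/\ell}$. By symmetrization and the contraction principle \cite{BLM13},
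\[
\E\sup_{\|v\|\le1}\Big(\E\big[\,|v^Tz|\mid E\big]-\frac1\ell\sum_{j\in\text{batch}}|v^Tz_j|\Big)\le2\sqrt{M/\ell}.
\]
Also, $\|\E[z\mid E]-c_i\|\le K\sqrt\eta\le1/(16K)$. By Markov's inequality, a batch of size $\ell=\lceil Cr\log^2n\rceil$ can serve as $J_i$ with probability at least $1/2$. For $C_0$ large, Chernoff's bound provides at least $4\log_2n$ disjoint batches, except with probability $n^{-4}$. Hence (d) fails for some $i$ with probability at most $2rn^{-4}\le1/(8r)$. Adding the four failure probabilities completes the proof. \qed

\end{document}
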